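# Singular Limits and Vanishing Rare Levels in Gaussian Copula Models for Unordered Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian copula models for imputation can encode a categorical variable with $k$ levels by $k$ latent coordinates, exactly one of which is positive. We ask whether this diagonal orthant representation reproduces the frequencies of the levels. For a single categorical variable, we prove that the posterior always concentrates on singular correlation matrices. For $k\ge3$, the imputed frequencies are inconsistent on an open dense set of true frequencies. For three levels, the limits belong to an explicit family of triangles, and every imbalance between levels is exaggerated. Our main result allows other study variables and nonignorable missingness, and it does not assume that the data follow a copula. If two levels are common and the others have total frequency $\varepsilon$, the others are imputed with total frequency of exact order $\varepsilon^2\sqrt{\log(1/\varepsilon)}$.

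*Keywords:* Bayesian inference; diagonal orthant; imputation; misspecification; nonresponse

## 1 Introduction

The Gaussian copula joins variables of different types through one latent correlation matrix. Continuous and ordered variables enter through their ranks (Hoff, 2007). Feldman, Reiter and Kowal (2024), hereafter FRK, add latent coordinates for the missingness indicators and use auxiliary marginal quantiles to impute nonignorable missing data.

Unordered variables, such as race and ethnicity, need a further device. FRK follow Feldman and Kowal (2022) in using the diagonal orthant representation of Johndrow, Dunson and Lum (2013), which they also recommend for ordinal variables with few levels. Each level receives a latent coordinate. Observing a level means that its coordinate is positive and the others are negative. These events cover only $k$ of the $2^k$ orthants, and the likelihood is not normalized. The consistency theorems of FRK do not cover this part of their model.

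For independent latent coordinates, Wojnowicz et al. (2022) observe that the orthant probability is a lower bound on normalized categorical likelihoods, and they study it as an approximation. In a copula, the correlation is estimated. One might hope that this removes the approximation error, since negative correlations move probability into the diagonal orthants. For two levels it does. We know of no analysis for three or more levels. The closest geometric result is that of Mulgund (2026), who shows that the regular simplex minimizes the probability that all coordinates lie below a common threshold. Our problem involves $k$ competing orthants and free thresholds.

In this article, we show that estimating the correlation can make the error far worse. The posterior reduces the mass outside the diagonal orthants by making the coordinates of two common levels almost exact opposites. Any other level requires both coordinates to be negative, so it nearly disappears. Up to a logarithmic factor, its frequency is squared.

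Section 2 describes the model and gives results for one categorical variable. Section 3 presents the main theorem, which concerns the joint model with auxiliary quantiles. Section 4 discusses a remedy and open questions. The supplement contains the proofs.

## 2 Gaussian Copula with an Unordered Categorical Variable

Let $Y\in\{1,\dots,k\}$ have level probabilities $p_c>0$. Its latent vector is $z\sim N_k(\alpha,C)$, where $C$ is a correlation matrix, possibly singular. Write $\theta=(\alpha,C)$ and

$$A_c=\{z_c>0,\ z_j\le0\text{ for all }j\ne c\},\qquad v_c=\Pr{}_\theta(A_c),\qquad v=\sum_c v_c,\qquad q_c=\frac{v_c}{v}.$$

An observation $Y=c$ contributes $v_c$ to the likelihood. When $Y$ is missing, the sampler of FRK (supplement, Section E) draws $z$ from its conditional Gaussian law restricted to $\bigcup_cA_c$. Hence a missing value contributes $v$, and it is imputed as level $c$ with probability $q_c$. The question is whether $q$ converges to $p$.

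We observe $n$ independent records, in which $Y$ is missing completely at random with probability $\omega\in[0,1)$. When $\omega=0$, we read $q$ as the imputation law for a further record. The expected log-likelihood is

$$J(\theta)=(1-\omega)\sum_cp_c\log v_c+\omega\log v=(1-\omega)\sum_cp_c\log q_c+\log v. \tag{1}$$

In the last expression, the first term favors $q=p$ and the second rewards mass in the diagonal orthants.

Throughout, the prior gives positive mass to every nonempty open set of parameters. This holds for the full-rank factor prior of FRK after the coordinates are standardized. The following is a version of the theorem of Berk (1966).

**Lemma 1.** *For every $\eta>0$, the posterior probability of $\{J>\sup J-\eta\}$ tends to one almost surely. The set $\Theta^*$ of maximizers of (1) is nonempty and compact, and the posterior probability of each neighborhood of $\Theta^*$ tends to one almost surely.*

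We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. As a benchmark, fix $C=I$ and take $\omega=0$. Then (1) is maximized at $\Phi(\alpha_c)=p_c$, so that

$$q_c\propto \frac{p_c}{1-p_c},\qquad\text{and hence}\qquad q_c\ge\big(1-\max_jp_j\big)\,p_c. \tag{2}$$

With independent coordinates, a rare level loses at most a constant factor unless one level is dominant.

### 2.1 Results for Any Number of Levels

**Theorem 1.** *For every $k\ge2$, $p$ and $\omega$, each maximizer of (1) has a singular correlation matrix. Consequently, the posterior distribution of the smallest eigenvalue of $C$ converges to a point mass at zero almost surely.*

The theorem also applies with sample frequencies in place of $p$ and $\omega$. Thus the maximum likelihood estimate is singular in every sample that contains all levels.

For $k=2$ the singular limit is harmless, because $z_2=-z_1$ gives $v=1$ and permits $q=p$. This does not extend to more levels.

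**Theorem 2.** *Let $k\ge3$ and fix $\omega$. The set of $p$ for which some $\theta\in\Theta^*$ has $q(\theta)=p$ is closed and nowhere dense in the open probability simplex.*

For every other $p$, Lemma 1 shows that the posterior distribution of $q$ concentrates at a positive distance from $p$. Both proofs test an optimal configuration by translating it, an idea also used for Gaussian partitions by Milman and Neeman (2022).

### 2.2 The Limit for Three Levels

Mother's race/ethnicity has three levels in the application of FRK. In this case the likelihood equations can be solved. Define

$$\lambda_c=\frac{\partial J}{\partial v_c}=\frac{(1-\omega)p_c}{v_c}+\frac{\omega}{v}. \tag{3}$$

For $\{i,j,l\}=\{1,2,3\}$, let $w_i=\lambda_j+\lambda_l$.

**Theorem 3.** *Let $k=3$ and $\theta\in\Theta^*$.*

*(a) There is a nondegenerate triangle such that $z$ is the vector of signed distances, positive outward, from a standard bivariate normal point to its three side lines. Let $L_j$ be the length of side $j$ and $T_j$ the opposite vertex. Then*

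$$\min_{x\in\mathbb R}\big\{w_i\bar\Phi(x)+w_l\bar\Phi(L_j-x)\big\}=\lambda_j,\qquad w_1e^{-|T_1|^2/2}=w_2e^{-|T_2|^2/2}=w_3e^{-|T_3|^2/2}. \tag{4}$$

*(b) If $p_i<p_j$, then $q_i/q_j<p_i/p_j$. In particular, $q=p$ is possible only if all three levels are equally frequent.*

Given the ratios $\lambda_1:\lambda_2:\lambda_3$, the first equation in (4) determines the side lengths and the second locates the origin. Equal weights give an equilateral triangle with side $2\Phi^{-1}(3/4)$ and $v\approx0.72$. Weights $1:1:3$ give sides of about $1.81$, $1.81$ and $0.64$. This triangle solves the likelihood equations for $\omega=0$ and $p\approx(0.445,0.445,0.110)$, and it imputes the third level with probability about $0.040$.

## 3 Imputation of Rare Levels in the Joint Model

We now add numeric and binary study variables, together with their missingness indicators. Under the extended quantile likelihood of FRK, the rest of a record is a variable $O$ with finitely many values. It lists the missingness indicators and the bins of the observed values. Each value $o$ corresponds to a rectangle $E_o$, with nonempty interior, for the other latent coordinates. These rectangles form a partition.

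The parameter $\theta$ now comprises all intercepts and the full correlation matrix. We still write $z$ for the block belonging to $Y$. Put

$$m(o,c)=\Pr{}_\theta(E_o\cap A_c),\qquad m(o)=\sum_cm(o,c).$$

Suppose $(O,Y)$ has distribution $G$, and $Y$ is deleted independently with probability $\omega$. The expected log-likelihood becomes

$$J(\theta)=(1-\omega)\sum_{o,c}G(o,c)\log m(o,c)+\omega\sum_oG(o)\log m(o). \tag{5}$$

We study two ways of generating the levels $3,\dots,k$. The imputation step produces them with total frequency

$$s(\theta)=\sum_oG(o)\sum_{c\ge3}\frac{m(o,c)}{m(o)}.$$

For posterior predictive checks, FRK instead select the level with the largest latent coordinate. Let $s^{\max}(\theta)$ be the probability that this level belongs to $\{3,\dots,k\}$.

**Theorem 4.** *Let $k\ge3$ and $G=(1-\varepsilon)G_0+\varepsilon G_1$. Here $G_0$ is any distribution on the cells $(o,c)$ with $c\le2$ that gives each of them positive probability, and $G_1$ is any distribution on the cells with $c\ge3$. There are positive constants $b,B,\varepsilon_0$, not depending on $\varepsilon$ or $G_1$, with the following property. For $0<\varepsilon\le\varepsilon_0$, the posterior probability that*

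$$b\,\varepsilon^2\sqrt{\log(1/\varepsilon)}\ \le\ s(\theta)\ \le\ B\,\varepsilon^2\sqrt{\log(1/\varepsilon)},$$

$$s^{\max}(\theta)\le \frac{B\varepsilon}{\sqrt{\log(1/\varepsilon)}},\qquad \operatorname{corr}(z_1,z_2)\le-1+B\varepsilon^2$$

*tends to one almost surely as $n\to\infty$.*

The conclusion holds whether or not the auxiliary quantiles are correct, and whatever the missingness mechanism of the other variables. Selecting the largest coordinate reduces the error, but it still reproduces a vanishing fraction of the rare levels.

The exponent has a simple source. A rare level requires its own coordinate to be positive, and it requires $z_1$ and $z_2$ to be negative. Either event takes probability from the common levels, so the likelihood allows each a probability of order $\varepsilon$. Lemma 2 in the supplement shows that Gaussian dependence can enlarge their intersection only by a logarithmic factor.

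For one variable with three levels, Theorem 3 gives the constant.

**Corollary 1.** *In the setting of Section 2, let $p=\big((1-\varepsilon)a,\,(1-\varepsilon)(1-a),\,\varepsilon\big)$ with $a\in(0,1)$ fixed. For any choice of $\theta\in\Theta^*$, as $\varepsilon\to0$,*

$$q_3\sim\frac{(1-\omega)^2}{\phi\{\Phi^{-1}(a)\}}\ \varepsilon^2\sqrt{\tfrac12\log(1/\varepsilon)}.$$

For $a=1/2$ and $\omega=0$, the right side is $\varepsilon^2\sqrt{\pi\log(1/\varepsilon)}$. At a true frequency of 1%, this leading term is about 0.04%. The independence benchmark (2) gives about 0.5%.

## 4 Concluding Remarks

The distortion comes from the term $\log v$ in (1). It disappears if the likelihood itself uses the regions $\{z_c>z_j\text{ for all }j\ne c\}$, as in the multinomial probit model (McCulloch and Rossi, 1994) and the copula of Zhao, Townsend and Udell (2022). For nonsingular $C$ these regions have total probability one, and every $p$ is attainable, so (1) is maximized at $q=p$. The latent updates remain truncated normal draws.

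Our results describe the exact posterior as $n\to\infty$. We have not studied how quickly the Gibbs sampler approaches it. The categorical variables in the lead exposure analysis of FRK are almost fully observed, and we make no claim about the findings of that analysis.

Several questions remain. We have not proved that the maximizer is unique, even for three levels. We do not know whether Theorem 3(b) holds for every $k$, or whether equally frequent levels lead to the regular simplex when $\omega=0$. Models with several diagonal orthant variables are also left for future work.

## Supplement: Proofs

We use the following consequence of the theorem of Prékopa (1973). If $E$ is convex and $X$ is Gaussian, then $s\mapsto\Pr(X+su\in E)$ is log-concave for every vector $u$.

### Proof of Lemma 1

The probabilities in (1) and (5) are continuous in $\theta$, because the boundaries of the events lie in hyperplanes of probability zero. Let $J_n$ be the log-likelihood divided by $n$, and let $J^*=\sup J$. There are finitely many possible records, and all log-probabilities are nonpositive. Hence, for any $\kappa\in(0,1)$, almost surely for all large $n$,

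$$(1+\kappa)J\le J_n\le(1-\kappa)J\qquad\text{for all }\theta.$$

The open set $\{J>J^*-\eta/2\}$ has some prior mass $\beta>0$. The posterior probability of $\{J\le J^*-\eta\}$ is therefore at most

$$\beta^{-1}\exp\big[n\{(1-\kappa)(J^*-\eta)-(1+\kappa)(J^*-\eta/2)\}\big].$$

This tends to zero if $\kappa$ is small. The argument applies equally to (5).

On a superlevel set of (1), every $v_c$ is bounded below. Since $v_c\le\Phi(\alpha_c)$ and $v_j\le\Phi(-\alpha_c)$ for $j\ne c$, these sets are compact. The remaining claims follow. ∎

### Proof of Theorem 1

Suppose a maximizer has nonsingular $C$, and write $z=\alpha+C^{1/2}g$ with $g\sim N_k(0,I)$. Rescaling coordinates does not change the events $A_c$. The point is therefore an interior maximizer over all means and covariance matrices. With $\lambda_c>0$ as in (3), the score equations are

$$\sum_c\lambda_c\,\mathbb E[g\,1_{A_c}]=0,\qquad \sum_c\lambda_c\,\mathbb E[(gg^\top-I)1_{A_c}]=0. \tag{6}$$

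By the first equation, the $k$ vectors $\mathbb E[g1_{A_c}]$ do not span $\mathbb R^k$. Choose a unit vector $e$ orthogonal to all of them, and put $S=e^\top g$.

Fix $c$ and let $f(s)=\Pr(A_c\mid S=s)$. Then

$$\mathbb E[f(S)-v_c]=\mathbb E[S\{f(S)-v_c\}]=0. \tag{7}$$

The function $f$ is log-concave. It tends to zero at one of $\pm\infty$, because $C^{1/2}e\ne0$ and $A_c$ restricts the sign of every coordinate. Thus $\{f>v_c\}$ is a proper subinterval of $\mathbb R$, with endpoints $s_1<s_2$.

Both endpoints are finite. For instance, if $s_2=\infty$, then $(S-s_1)\{f(S)-v_c\}$ has positive mean, contrary to (7).

Now $(S-s_1)(S-s_2)\{f(S)-v_c\}$ is nonpositive and has negative mean. By (7), this gives $\mathbb E[(S^2-1)1_{A_c}]<0$. Since this holds for every $c$, it contradicts the second equation in (6). The posterior statement follows from Lemma 1. ∎

### Proof of Theorem 2

Call $p$ reproduced if some maximizer $\theta_p$ has $q(\theta_p)=p$. Suppose reproduced vectors converge to a point $p$ of the open simplex. Comparison with the parameter $(0,I)$ bounds all their orthant probabilities below, so a subsequence of their maximizers converges. The limit is a maximizer for $p$ and has $q=p$. Hence the set of reproduced vectors is closed.

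Suppose it contains an open ball $\mathcal U$, and put $\nu(p)=v(\theta_p)$. By (1), for $p\in\mathcal U$ and any $\theta$ with all $v_c>0$,

$$\log v(\theta)\le\log\nu(p)+(1-\omega)\sum_cp_c\log\frac{p_c}{q_c(\theta)}. \tag{8}$$

Take $\theta=\theta_{p'}$, and then exchange $p$ and $p'$. This gives $|\log\nu(p)-\log\nu(p')|=O(|p-p'|^2)$ locally, so $\nu$ is constant on $\mathcal U$. Taking $p=q(\theta)$ in (8) now gives $v(\theta)\le\nu$ whenever $q(\theta)\in\mathcal U$.

Fix $p\in\mathcal U$, write $\theta_p=(\alpha,C)$, and define

$$H(x,s)=\Pr\Big\{\alpha+C^{1/2}(x+\sqrt s\,g)\in\bigcup_cA_c\Big\}.$$

This is the value of $v$ at the parameter $\big((\alpha+C^{1/2}x)/\sqrt s,\ C\big)$. Hence $H$ has a local maximum at $(0,1)$. It also solves the heat equation $\partial_sH=\frac12\Delta_xH$.

By the strong maximum principle, $H(x,1)=\nu$ near $x=0$, and by analyticity for all $x$. Gaussian convolution is injective on bounded functions, so the indicator defining $H$ equals $\nu$ almost everywhere. Thus $\nu=1$.

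It follows that $\Pr(z_i>0,z_j>0)=0$ for all $i\ne j$. This forces $C_{ij}=-1$ for all $i\ne j$, which is impossible when $k\ge3$. ∎

### Proof of Theorem 3

*Part (a).* By Theorem 1, we may write $z_c=a_c^\top g-t_c$, with $g\sim N_2(0,I)$ and unit vectors $a_c$. All $v_c$ are positive, so the three lines $\{z_c=0\}$ are distinct. They are also not all parallel, since otherwise two of the half-planes $\{z_c>0\}$ would be nested.

Let $x$ be the arc-length coordinate on line $j$, measured from the point closest to the origin. Perturb $z_j$ by a small affine function of $x$. The other lines meet line $j$ in at most two points, so dominated convergence permits differentiation. The derivative of $J$ must vanish. Hence the function

$$\sigma(x)=\lambda_j1\{z_i\le0,z_l\le0\}-\lambda_i1\{z_i>0,z_l\le0\}-\lambda_l1\{z_l>0,z_i\le0\},$$

evaluated on line $j$, satisfies $\int\sigma\phi=\int x\sigma\phi=0$.

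This step function does not vanish almost everywhere. Otherwise $z_i$ and $z_l$ would be positive on all of line $j$, making the three lines parallel. Being orthogonal to all affine functions, it must change sign twice. Its positive set is an interval, so its signs are $-,+,-$. This holds on every line, so $\{z_1,z_2,z_3\le0\}$ is a nondegenerate triangle.

Orient line $j$ so that $T_l$ has coordinate $-x_{jl}$ and $T_i$ has coordinate $x_{ji}$, with $x_{ji}+x_{jl}=L_j$. Then $\sigma=\lambda_j-w_i1\{x>x_{ji}\}-w_l1\{x<-x_{jl}\}$. The two orthogonality relations become

$$\lambda_j=w_i\bar\Phi(x_{ji})+w_l\bar\Phi(x_{jl}),\qquad w_i\phi(x_{ji})=w_l\phi(x_{jl}). \tag{9}$$

The second equation identifies $x_{ji}$ as the unique minimizer in (4). Since $|T_i|^2=t_j^2+x_{ji}^2$, it also gives the vertex equation in (4).

*Part (b).* We first show that

$$\lambda_1>\lambda_2\ \Rightarrow\ v_1<v_2,\qquad \lambda_1=\lambda_2\ \Rightarrow\ v_1=v_2. \tag{10}$$

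For $j=1,2$, put $x=x_{j3}$, $y=L_j-x$ and $W=\lambda_j+\lambda_3$. By (9), both triples $(x,y,W)$ solve

$$W\Phi(y)=\lambda_3+w_3\bar\Phi(x),\qquad W\phi(y)=w_3\phi(x).$$

Let $h=\Phi/\phi$. This is an increasing bijection from $\mathbb R$ to $(0,\infty)$, with $h'(y)=1+yh(y)>0$. Holding $\lambda_3$ and $w_3$ fixed, the two equations define $y$ and $W$ as functions of $x\in\mathbb R$:

$$h(y)=\frac{\lambda_3/w_3+\bar\Phi(x)}{\phi(x)},\qquad W=w_3e^{(y^2-x^2)/2}.$$

Here $h(y)>h(-x)$, so $x+y>0$. Differentiation gives $h'(y)\,y'=xh(y)-1$, and hence

$$\frac{d(x+y)}{dx}=\frac{(x+y)h(y)}{h'(y)}>0,\qquad \frac{d\log W}{dx}=-\frac{x+y}{h'(y)}<0.$$

Thus $\lambda_1>\lambda_2$ implies $x_{13}<x_{23}$ and $L_1<L_2$.

Let $2\gamma$ be the angle at $T_3$. Resolving $T_3$ along and across the bisector of this angle gives $t_1-t_2=(x_{23}-x_{13})\cot\gamma>0$. Also, $C_{23}$ and $C_{13}$ are minus the cosines of the angles at $T_1$ and $T_2$, so $L_1<L_2$ implies $C_{23}<C_{13}$. The bivariate normal distribution function $\Phi_2$ increases in its arguments and in its correlation. Therefore

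$$v_1-v_2=\Phi_2(t_2,t_3;C_{23})-\Phi_2(t_1,t_3;C_{13})<0.$$

If $\lambda_1=\lambda_2$, every comparison is an equality. This proves (10), which by symmetry holds for any pair of levels.

Now let $p_1<p_2$. Exchanging $z_1$ and $z_2$ cannot increase $J$, so $v_1\le v_2$. If $v_1=v_2$, then (3) gives $\lambda_1<\lambda_2$, contradicting (10). Hence $v_1<v_2$, and (10) forces $\lambda_1>\lambda_2$. By (3), this says $p_1/v_1>p_2/v_2$. ∎

### Proof of Theorem 4

The constants $b,B>0$ may change from line to line. Put

$$\delta=1-v_1-v_2,\qquad U=\frac{z_1-z_2}{2},\qquad D=\frac{z_1+z_2}{2}.$$

**Lemma 2.** *For each $\eta>0$ there are $B,\delta_0>0$ such that, whenever $v_1,v_2\ge\eta$ and $0<\delta\le\delta_0$:*

1. *$\mathbb ED^2\le B\delta^2$;*
2. *$\Pr(|U|\le x,\ z_c>y)\le Bx\Pr(z_c>y)$ for all $c$, $x>0$ and $y\in\mathbb R$;*
3. *$v_c\le B\delta^2\sqrt{\log(1/\delta)}$ for all $c\ge3$.*

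*Proof.* The variables $U$ and $D$ are independent, and their variances sum to one. The hypothesis gives $|\alpha_1|,|\alpha_2|\le M:=\Phi^{-1}(1-\eta)$. On $\{|U|<|D|\}$ the coordinates $z_1$ and $z_2$ have the same sign, so this event has probability at most $\delta$.

If $\operatorname{Var}D\ge1/2$, then $\delta\ge\Pr(|U|\le M+1)\Pr(|D|>M+1)\ge b$. For small $\delta_0$ we therefore have $\operatorname{Var}U>1/2$. The density of $U$ then lies between $b$ and $1$ on $[-2,2]$.

It follows that $\delta\ge b\,\mathbb E\min(|D|,1)$. Since $\mathbb ED^4\le3(\mathbb ED^2)^2$, the Paley–Zygmund inequality gives $\Pr(D^2\ge\mathbb ED^2/4)\ge3/16$. This proves claim 1.

The function $f(u)=\Pr(z_c>y\mid U=u)$ is monotone. Suppose it is nondecreasing; the other case is symmetric. For $x\le1$, the left side of claim 2 is at most $2xf(1)$, while $\Pr(z_c>y)\ge f(1)\Pr(U>1)\ge bf(1)$. For $x>1$, claim 2 is immediate.

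On $A_c$ with $c\ge3$, we have $|U|\le|D|$ and $z_c>0$. Moreover, $\Pr(z_c>0)\le\delta$. By claim 1, $|D|\le B\delta\sqrt{\log(1/\delta)}$ outside an event of probability at most $\delta^2$. Claim 3 now follows from claim 2. ∎

Write $\ell=\log(1/\varepsilon)$ and $r=\sum_{c\ge3}v_c$. By the first part of Lemma 1, applied to (5), it suffices to consider $\theta$ with $J(\theta)\ge\sup J-\varepsilon$.

Comparison with independent, centered latent coordinates gives $J(\theta)\ge-B$. All terms of (5) are nonpositive, and $G_0$ charges every cell with $c\le2$. Hence there is $\eta>0$, not depending on $\varepsilon$, $G_1$ or $\theta$, such that

$$m(o,c)\ge\eta\qquad\text{for all }o\text{ and }c\le2. \tag{11}$$

*Step 1: a competing parameter.* Let $\zeta=U/\operatorname{sd}(U)$. This is well defined and has bounded mean, because $U$ takes each sign with probability at least $\eta$. Put

$$m^\circ(o,1)=\Pr(E_o,\ \zeta>0),\qquad m^\circ(o,2)=\Pr(E_o,\ \zeta<0).$$

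Then $m^\circ(o,c)\ge m(o,c)$ for $c\le2$, and these differences sum to $\delta$.

The density of $\zeta$ is at most $1/2$, so $\Pr(E_o,\ \pm\zeta>\eta)\ge\eta/2$. The log-concave function $u\mapsto\Pr(E_o\mid\zeta=u)$ is therefore at least $\eta/2$ at some point on each side of $[-\eta,\eta]$. Hence it is at least $\eta/2$ throughout that interval.

Take new independent standard normal variables $g_3,\dots,g_k$, let $\xi$ be their sum, and define $t$ by $\bar\Phi(t)=\varepsilon$. Keep the latent coordinates of the other variables, and replace $z$ by

$$z_1'=\zeta-\varepsilon\xi,\qquad z_2'=-\zeta-\varepsilon\xi,\qquad z_c'=g_c-t\quad(c\ge3).$$

Rescaling to unit variances gives a parameter $\theta'$, with cell probabilities $m'$.

If $|\zeta|>\varepsilon|\xi|$ and no $g_c$ exceeds $t$, the new level is 1 or 2 according to the sign of $\zeta$. Hence

$$m'(o,c)\ge m^\circ(o,c)-B\varepsilon\qquad(c\le2). \tag{12}$$

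The new level is $c\ge3$ whenever $g_c>t$, the other $g_j$ lie in $[0,t]$, and $|\zeta|\le\varepsilon t$. For small $\varepsilon$, it follows that

$$m'(o,c)\ge\varepsilon\,(\tfrac12-\varepsilon)^{k-3}\,\tfrac\eta2\,\Pr(|\zeta|\le\varepsilon t)\ge b\,\varepsilon^2\sqrt\ell\qquad(c\ge3). \tag{13}$$

*Step 2: comparison of likelihoods.* For $c\le2$, (11) and (12) give

$$\log\frac{m'(o,c)}{m(o,c)}\ge m^\circ(o,c)-m(o,c)-B\varepsilon.$$

Since $m(o)\le\Pr(E_o)=m^\circ(o,1)+m^\circ(o,2)$, they also give $\log\{m'(o)/m(o)\}\ge-B\varepsilon$. For $c\ge3$, we use (13) and $m(o,c)\le r$. Summing with the weights in (5) gives

$$\varepsilon\ge J(\theta')-J(\theta)\ge b\delta-B\varepsilon+(1-\omega)\,\varepsilon\log\frac{\varepsilon^2\sqrt\ell}{r}.$$

After adjusting constants,

$$b\,\frac\delta\varepsilon\le B+\log\frac{r}{\varepsilon^2\sqrt\ell}. \tag{14}$$

The left side is nonnegative, so $r\ge b\varepsilon^2\sqrt\ell$.

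Since $r\le1$, (14) also gives $\delta\le B\varepsilon\ell$, so Lemma 2 applies for small $\varepsilon$. With $x=\max(1,\delta/\varepsilon)$, claim 3 yields $r\le Bx^2\varepsilon^2\sqrt\ell$. Substitution in (14) gives $bx\le B+2\log x$, so $x$ is bounded. Thus

$$\delta\le B\varepsilon,\qquad b\,\varepsilon^2\sqrt\ell\le r\le B\,\varepsilon^2\sqrt\ell.$$

By (11), $r\min_oG(o)\le s(\theta)\le r/\eta$, which proves the bounds on $s$. The bound on the correlation follows from $1+\operatorname{corr}(z_1,z_2)=2\operatorname{Var}D$ and claim 1.

*Step 3: the largest coordinate.* If $z_c$ is largest for some $c\ge3$, then $z_c\ge\max(z_1,z_2)=D+|U|$. By claim 1, we may choose $\rho=B\varepsilon\sqrt\ell$ with $\Pr(|D|>\rho)\le\varepsilon^2$.

Define $\tau$ by $\bar\Phi(\tau)=B\varepsilon\ge\delta$. Then $\alpha_c\le-\tau$, $\tau\sim\sqrt{2\ell}$ and $\tau\rho\to0$. Splitting the range of $|U|$ into intervals of length $1/\tau$ and applying claim 2 gives

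$$\Pr(z_c\ge|U|-\rho)\le B\sum_{j\ge0}\frac{j+1}{\tau}\,\bar\Phi\Big(\tau-\rho+\frac j\tau\Big)\le\frac{B\bar\Phi(\tau)}{\tau}\sum_{j\ge0}(j+1)e^{-j}\le\frac{B\varepsilon}{\sqrt\ell}.$$

Summing over $c\ge3$ completes the proof. ∎

### Proof of Corollary 1

The preceding proof, with $O$ constant, gives $\delta=O(\varepsilon)$ and $v_3=o(\varepsilon)$. Let $x_0=\Phi^{-1}(a)$. The construction in Step 1, applied with $\zeta\sim N(x_0,1)$, shows that

$$\liminf_{\varepsilon\to0}J(\theta)\ge(1-\omega)\{a\log a+(1-a)\log(1-a)\}.$$

Since $v_1+v_2\le1$, this forces $(v_1,v_2)\to(a,1-a)$. In the notation of the proof of Theorem 3, we obtain $\lambda_1,\lambda_2\to1$, $\lambda_3\to\infty$, $t_1\to-x_0$ and $t_3\to\infty$.

Apply (9) to side 1. Since $w_2\to\infty$, we have $x_{12}\to\infty$ and

$$w_2\bar\Phi(x_{12})\le w_3\phi(x_{13})/x_{12}\to0.$$

As $w_3\to2$, it follows that $x_{13}\to0$. Hence $|T_3|^2\to x_0^2$.

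Next let $\mu=1-\bar\Phi(x_{31})-\bar\Phi(x_{32})$ be the one-dimensional Gaussian measure of side 3. By (9),

$$\lambda_3\mu=\lambda_2\bar\Phi(x_{31})+\lambda_1\bar\Phi(x_{32}),\qquad \tfrac12L_3(x_{31}-x_{32})=\log(w_1/w_2)=o(1/\lambda_3).$$

The first equation gives $\mu\sim1/\lambda_3$. Since $L_3\ge\mu$, the second gives $x_{31}-x_{32}\to0$. As $\mu\to0$, both $x_{31}$ and $x_{32}$ tend to zero. The vertex equation in (4) now yields $\phi(t_3)\sim2\phi(x_0)/\lambda_3$.

The section of $A_3$ at distance $u$ beyond side 3 is that side dilated about $T_3$ by the factor $1+u/d$, where $d\to\infty$ is the height of the triangle. Because $T_3$ stays bounded, the Gaussian measure of this section is $\mu\{1+o(1)\}$ uniformly for $u\le1$. It is at most $B\mu(1+u)$ for all $u$. Hence $v_3\sim\bar\Phi(t_3)/\lambda_3$.

By (3), $\lambda_3v_3\sim(1-\omega)\varepsilon$. Thus $\bar\Phi(t_3)\sim(1-\omega)\varepsilon$ and $\phi(t_3)\sim(1-\omega)\varepsilon\sqrt{2\ell}$. Therefore

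$$q_3\sim v_3\sim\frac{\bar\Phi(t_3)\,\phi(t_3)}{2\phi(x_0)}\sim\frac{(1-\omega)^2\varepsilon^2\sqrt{\ell/2}}{\phi(x_0)}.\qquad ∎$$

## References

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37, 51–58.

Feldman, J. and Kowal, D. R. (2022). Bayesian data synthesis and the utility-risk trade-off for mixed epidemiological data. *Annals of Applied Statistics* 16. arXiv:2102.08255.

Feldman, J., Reiter, J. P. and Kowal, D. R. (2024). Gaussian copula models for nonignorable missing data using auxiliary marginal quantiles. arXiv:2406.03463.

Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. *Annals of Applied Statistics* 1, 265–283.

Johndrow, J., Dunson, D. and Lum, K. (2013). Diagonal orthant multinomial probit models. *Proceedings of AISTATS*.

McCulloch, R. and Rossi, P. E. (1994). An exact likelihood analysis of the multinomial probit model. *Journal of Econometrics* 64, 207–240.

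Milman, E. and Neeman, J. (2022). The Gaussian double-bubble and multi-bubble conjectures. *Annals of Mathematics* 195, 89–206.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Wojnowicz, M., Aeron, S., Miller, E. L. and Hughes, M. C. (2022). Easy variational inference for categorical models via an independent binary approximation. *Proceedings of ICML*.

Zhao, Y., Townsend, A. and Udell, M. (2022). Probabilistic missing value imputation for mixed categorical and ordered data. *Advances in Neural Information Processing Systems* 35.
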